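\documentclass[reprint,amsmath,amssymb,aps,nofootinbib]{revtex4-1}
\usepackage{amsthm}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\E}{\mathbb{E}}
\allowdisplaybreaks[1]

\begin{document}

\title{Linear Regression under Monotone Preprocessing and its Quantum and Classical Query Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Quantum amplitude estimation yields the coefficients of a least squares regression, as classical data with error $\epsilon$, in $O(\epsilon^{-1})$ queries.
However, loading $N$ data points into a quantum memory takes linear time.
Kaneko et al.\ proposed to recover this cost by repeating regression on one data set under many transformations of its variables.
In this paper, we determine the query complexity of this task up to logarithmic factors, when each transformation acts on one variable, is given as an oracle, and is monotone on each of at most $p$ known intervals.
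Consider $d\ge2$ explanatory variables that satisfy their boundedness and scale assumptions, with condition number at most $\kappa$, and let $\Lambda=p\kappa^2/(d\epsilon)$.
If $\epsilon\le1/(6pd)$, and $N/d$ and $\kappa/\sqrt d$ exceed an absolute constant, the complexity is $\tilde\Theta(d\min\{N,\Lambda^{1/2}\})$ for quantum algorithms and $\tilde\Theta(d\min\{N,\Lambda^{2/3}\})$ for classical ones.
After a classical setup in time nearly linear in $N$, the same exponents of $\epsilon$ are attained in running time.
Thus, for fixed $d$, $\kappa$, $p$ and large $N$, a classical method is asymptotically faster than the $O(\epsilon^{-1})$ quantum method, and the optimal quantum speedup is a power of $4/3$.
\end{abstract}

\maketitle

\section{\label{sec:intro}Introduction}

Linear regression is one of the most studied applications of quantum computing to data analysis~\cite{Wang,CGJ,KMTY,SYZ,LiuJi}.
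Kaneko, Miyamoto, Takeda and Yoshino~\cite{KMTY} considered the case where the coefficients are required as classical data with additive error $\epsilon$.
They estimate the entries of the normal equations by quantum amplitude estimation (QAE)~\cite{BHMT} and solve the equations classically.
For $d$ explanatory variables and condition number $\kappa$, this takes
\begin{equation}
O\!\left(\frac{d^{7/2}\kappa^4}{\epsilon}\log d\right) \label{eq:KMTY}
\end{equation}
queries to the data, regardless of the number $N$ of data points.
For unstructured data, no algorithm can improve the factor $\epsilon^{-1}$.
Indeed, the mean of $N$ bits is a regression coefficient, and estimating it takes $\Omega(\min\{N,\epsilon^{-1}\})$ quantum queries~\cite{NW}.

However, a stored data set must first be loaded into a quantum random access memory (QRAM), which takes time linear in $N$.
Sec.~III~D of \cite{KMTY} answers this objection with a scenario.
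An analyst loads the data once and then runs many regressions, each after a different {\it preprocessing} of the variables, such as taking logarithms or one-hot encoding.
Every trial has a new design matrix, so the naive classical method scans all the data every time, whereas the quantum method pays only (\ref{eq:KMTY}).

The data in this scenario are not unstructured.
A logarithm is monotone, and so are the rescaling and the clipping of outliers discussed in \cite{KMTY}.
The indicator of one category is monotone on three known intervals.
Hence, if each raw variable is sorted while the data are loaded, we know the {\it order} of every column in every later trial, although we do not know its values.
It is then natural to ask how far (\ref{eq:KMTY}) can be improved, and how much of the improvement requires a quantum computer.

In this paper, we answer both questions for transformations that are given as oracles and are monotone on each of at most $p$ known intervals.
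We keep the assumptions of \cite{KMTY} on the data, and put
\begin{equation}
\Lambda:=\frac{p\kappa^2}{d\epsilon}. \label{eq:Lambda}
\end{equation}
We prove that the query complexity of one trial is, up to logarithmic factors,
\begin{equation}
\begin{aligned}
&d\min\{N,\Lambda^{1/2}\}&&\text{(quantum)},\\
&d\min\{N,\Lambda^{2/3}\}&&\text{(classical)}.
\end{aligned}\label{eq:main}
\end{equation}
This holds when $d\ge2$, $\epsilon\le1/(6pd)$, and $N/d$ and $\kappa/\sqrt d$ exceed an absolute constant.
The condition on $\epsilon$ corresponds to the regime $d\ll1/\epsilon$ of \cite{KMTY}, and their assumptions already force $\kappa=\Omega(\sqrt d)$.
The lower bounds hold even if the raw data are completely known and unlimited computation is spent on them in advance.

In addition, we attain the same exponents of $\epsilon$ in running time.
After a classical setup that is nearly linear in $N$ and quadratic in the number of raw variables, a trial with constant $p$ and $\epsilon\le1/d$ takes time
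\begin{equation}
\tilde O\!\left(\frac{d^{7/4}\kappa^{3/2}}{\epsilon^{1/2}}\right)
\quad\text{or}\quad
\tilde O\!\left(\frac{d^{5/3}\kappa^{2}}{\epsilon^{2/3}}\right)
\end{equation}
on a quantum or a classical computer, respectively.
Even the classical bound has smaller exponents than (\ref{eq:KMTY}) in all of $d$, $\kappa$ and $\epsilon^{-1}$.
A quantum advantage remains, but it is a power of $4/3$, in place of the quadratic advantage of QAE over Monte Carlo.

The exponents $2/3$ and $1/2$ are known for a single one-dimensional integral, from Novak's work on monotone and on Lipschitz integrands~\cite{Novak92,Novak01}.
Our contributions are to attain them in running time for products of transformed variables with an arbitrary joint distribution, and to find the sharp dependence of the query complexity of regression on $d$, $\kappa$, $p$ and $N$.

The plan of the paper is as follows.
Sec.~\ref{sec:pre} fixes the notation and the problem.
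Sec.~\ref{sec:upper} gives the assumptions and the algorithms.
Sec.~\ref{sec:lower} proves the lower bounds and discusses related works.
Sec.~\ref{sec:summary} is a summary, and the lemmas are proved in the Appendix.

\section{\label{sec:pre}Preliminary}

\subsection{Notations and Definitions}

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix.
We write $\|\cdot\|_\infty$ for the max norm of a vector and $\|\cdot\|_F$ for the Frobenius norm.
The average of a quantity over the data points is $\av{f}:=N^{-1}\sum_{k=1}^Nf_k$, while $\E$ denotes the expectation over the random choices of an algorithm.
The symbols $\tilde O$ and $\tilde\Theta$ hide factors polylogarithmic in $N$, $d$, $\kappa$, $p$ and $1/\epsilon$.
Classical algorithms may be randomized.

\subsection{Linear regression}

The $k$-th data point consists of $x_k=(x_k^{(1)},\dots,x_k^{(d)})^T$ and $y_k$.
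The design matrix $X$ has rows $x_k^T$.
With
\begin{equation}
W:=\av{xx^T}=(w_{ij}),\qquad z:=\av{xy},
\end{equation}
the least squares coefficients are $a=W^{-1}z$.
It is convenient to regard $y$ as column $0$.
We put $x_k^{(0)}:=y_k$ and
\begin{equation}
\bar x_k:=(x_k^{(0)},\dots,x_k^{(d)})^T,\qquad G:=\av{\bar x\bar x^T},
\end{equation}
so that $W$ and $z$ are blocks of $G$.

An algorithm {\it solves the regression with error $\epsilon$} if it outputs $\hat a$ such that $\|\hat a-a\|_\infty\le\epsilon$ with probability at least $2/3$.
A coordinatewise median of a constant number of runs raises this probability to 99\%.

\section{\label{sec:upper}Linear regression under monotone preprocessing}

\subsection{\label{sec:tools}Quantum subroutines}

We use two known subroutines.
The first is QAE~\cite[Theorem 12]{BHMT}.
For $f_k\in[0,1]$, QAE and a median give $\av f$ with error $\eta$ and failure probability $\delta$, using $O((1+\eta^{-1})\log\delta^{-1})$ evaluations of $f$ in superposition.
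Classical sampling does the same with $O((1+\eta^{-2})\log\delta^{-1})$ evaluations.

The second reads out a vector.
We call a unitary an {\it $\alpha$-encoding} of a matrix or vector $A$ if $A/\alpha$ is its upper left block, and we call $\alpha$ the normalization.
We recall the standard rules~\cite{GSLW}.
A known matrix of norm at most $\alpha$ has an $\alpha$-encoding that makes no query.
Normalizations multiply under products, add under sums, are unchanged by transposition, and can be increased freely.
An $N\times d$ matrix whose entries are bounded by $t$ in absolute value, and are computed by one query each, has a $t\sqrt{Nd}$-encoding that makes two queries.
For this, one prepares a uniform row index, rotates a qubit by the entry, and unprepares a uniform column index.

Corollary 9 of van Apeldoorn et al.~\cite{vACGN} states the following for $\eta,\delta\le1/6$.
Suppose that we have a $1$-encoding of the diagonal matrix with entries $u\cdot g$, where $u$ ranges over a suitable grid in $[-1/2,1/2]^d$.
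Then $O(\eta^{-1}\log(d/\delta))$ controlled uses of it and its inverse give $g$ with error $\eta$ in the max norm and failure probability $\delta$.
Since $\|u\|\le\sqrt d$, an $\alpha$-encoding of $v\in\mathbb R^d$ provides such a matrix for $g=v/(\alpha\sqrt d)$~\cite[Lemma 6]{vACGN}.
Therefore,
\begin{equation}
O\!\left(\Bigl(1+\frac{\alpha\sqrt d}{\epsilon}\Bigr)\log(2d)\right) \label{eq:tomo}
\end{equation}
uses of the encoding give $v$ with error $\epsilon$ in the max norm, with probability 99\%.

\subsection{\label{sec:ass}Assumptions}

The first two assumptions are those of \cite{KMTY}.

\begin{assumption}\label{ass:oracle}
A query $(i,k)$, where $0\le i\le d$ and $1\le k\le N$, returns $x_k^{(i)}$.
A quantum algorithm may use the corresponding unitary oracle, its inverse and their controlled versions.
\end{assumption}

\begin{assumption}\label{ass:data}
All $x_k^{(i)}$ lie in $[0,1]$.
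We have $w_{ii}>c$ for $i=1,\dots,d$, where $c\in(0,1/2]$ is a fixed constant.
The matrix $X$ has full column rank, and its condition number is at most a given number $\kappa$.
\end{assumption}

The third assumption describes the preprocessing.

\begin{assumption}\label{ass:order}
A table of raw data $u_k^{(j)}$, with $1\le j\le d_0$ and $1\le k\le N$, is available in advance.
For each $i=0,\dots,d$, a {\it trial} specifies an index $j(i)$ and a partition of $\mathbb R$ into at most $p$ intervals.
Its data are
\begin{equation}
x_k^{(i)}=\phi_i\bigl(u_k^{(j(i))}\bigr),
\end{equation}
where the function $\phi_i$ is monotone on each of these intervals.
\end{assumption}

The functions $\phi_i$ are accessed only through the queries of Assumption~\ref{ass:oracle}.
We sort each raw variable once, breaking ties arbitrarily, and call the position of a data point in this order its {\it rank}.
Each column of a trial is then monotone on at most $p$ known intervals of ranks.

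\begin{lemma}\label{lem:spec}
Let Assumption~\ref{ass:data} hold, and put $\lambda:=c^2d/\kappa^2$.
Then $W\succeq\lambda I$, $\lambda\le1$, $\|a\|^2\le1/\lambda$ and $\av{(y-a\cdot x)^2}\le1$.
\end{lemma}

The proof is in Appendix~\ref{app:spec}.
In particular, $\kappa\ge c\sqrt d$ and $\Lambda=c^2p/(\lambda\epsilon)$.
Our algorithms use $c$ and $\kappa$ only through this lemma.
If the condition $w_{ii}>c$ fails, as it does for the indicator of a rare category, they work with any known lower bound $\lambda$ on the eigenvalues of $W$.

\subsection{Details of our method}

For a positive integer $m$ and a shift $s\in[0,1)$, define the rounding
\begin{equation}
r_{m,s}(x):=\frac{\lfloor mx+s\rfloor-s+1/2}{m}.
\end{equation}
The error $x-r_{m,s}(x)$ lies in $[-1/(2m),1/(2m))$.
For fixed $x$ and uniformly random $s$, it is uniform on this interval.
This is the subtractive dither of signal processing~\cite{Schuchman}.
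The order of a column allows us to round all of its entries with few queries.

\begin{lemma}\label{lem:stair}
Let Assumptions~\ref{ass:oracle} to \ref{ass:order} hold.
For each $i$, the integer $\lfloor mx_k^{(i)}+s\rfloor$ is constant on each of at most $p(m+1)$ intervals that partition the ranks.
These intervals and the values on them can be found with $O(pm\log(2N))$ classical queries and operations.
\end{lemma}

The proof is in Appendix~\ref{app:stair}.

Our classical method uses the rounded data as a control variate.
It draws independent uniform shifts $s_0,\dots,s_d$, one for each column, and rounds every row $\bar x_k$ to $\tilde x_k$, where $\tilde x_k^{(i)}:=r_{m,s_i}(x_k^{(i)})$.
It then reads $n$ independent uniformly random rows $k_1,\dots,k_n$, and forms
\begin{equation}
\hat G:=\av{\tilde x\tilde x^T}+\frac1n\sum_{t=1}^n\left(\bar x_{k_t}\bar x_{k_t}^T-\tilde x_{k_t}\tilde x_{k_t}^T\right). \label{eq:Ghat}
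\end{equation}
The independent shifts prevent the rounding errors of different columns from adding up coherently.
This is why no factor of $d$ appears in the next lemma.

\begin{lemma}\label{lem:var}
Suppose that $m^2\ge1/\lambda$, and put $\zeta:=(\lambda nm^2)^{-1/2}$ and $\nu(u):=u^TGu+\lambda\|u\|^2$.
For all fixed $u,v\in\mathbb R^{d+1}$,
\begin{equation}
\E\bigl(u^T(\hat G-G)v\bigr)^2\le\tfrac14\,\zeta^2\,\nu(u)\,\nu(v).
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:var}.
We now state the upper bounds on the number of queries and describe the algorithms in the proof.

\begin{theorem}\label{thm:query}
Let Assumptions~\ref{ass:oracle} to \ref{ass:order} hold, and let $0<\epsilon\le1/(pd)$.
The regression can be solved with error $\epsilon$ by a quantum algorithm with $\tilde O(d\min\{N,\Lambda^{1/2}\})$ queries, and by a classical algorithm with $\tilde O(d\min\{N,\Lambda^{2/3}\})$ queries.
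\end{theorem}

\begin{proof}
Reading all entries takes $(d+1)N$ queries, so it suffices to prove the bounds in terms of $\Lambda$.

{\it Quantum algorithm.}
Put
\begin{equation}
m:=\left\lceil\frac{6}{\sqrt{p\lambda\epsilon}}\right\rceil,\qquad
\gamma:=\frac{\sqrt{d/\lambda}}{m}\le\frac{\sqrt{pd\epsilon}}6\le\frac16 .
\end{equation}
The algorithm has three steps.
\begin{enumerate}
\item Round all columns by Lemma~\ref{lem:stair} with $s=1/2$. Call the results $\tilde X$ and $\tilde y$. Their entries lie in $[0,1]$.
\item Compute the solution $\tilde a$ of the rounded regression. This needs no query.
\item Estimate $a-\tilde a$ by (\ref{eq:tomo}), and add the estimate to $\tilde a$.
\end{enumerate}
Since $p\lambda\epsilon\le1$, step 1 makes $\tilde O(dpm)=\tilde O(d\Lambda^{1/2})$ queries.
For step 3, we construct an encoding of $a-\tilde a$ with a small normalization.

Let $\Delta:=(X-\tilde X)/\sqrt N$ and $\delta:=(y-\tilde y)/\sqrt N$.
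The rounding errors are at most $1/(2m)$.
Hence $\Delta$ has an encoding with normalization $\sqrt d/(2m)=\gamma\sqrt\lambda/2$, and $\delta$ has one with normalization $1/(2m)\le\gamma/2$.
Each makes two queries.
The singular values of $\tilde X/\sqrt N$ are at least $\sqrt\lambda-\|\Delta\|\ge\sqrt\lambda/2$.
We may therefore define
\begin{equation}
R:=\Bigl(\frac{\tilde X^T\tilde X}{N}\Bigr)^{-1/2},\quad U:=\frac{\tilde XR}{\sqrt N},\quad \tilde b:=\frac{U^T\tilde y}{\sqrt N}.
\end{equation}
These are known, and they satisfy $\|R\|\le2/\sqrt\lambda$, $U^TU=I$, $\|\tilde b\|\le1$ and $\tilde a=R\tilde b$.
The matrix $V:=\Delta R$ has a $\gamma$-encoding, and $XR/\sqrt N=U+V$.
Define
\begin{align}
E&:=U^TV+V^TU+V^TV,\\
f&:=V^T\tilde y/\sqrt N+(U+V)^T\delta-E\tilde b .
\end{align}
Their normalizations are at most $2\gamma+\gamma^2\le3\gamma\le1/2$ and $\gamma+(1+\gamma)\gamma/2+3\gamma\le5\gamma$, respectively.
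Both encodings make $O(1)$ queries.

For $b:=R^{-1}a$, the normal equations read $(I+E)b=(U+V)^Ty/\sqrt N$.
Subtracting $(I+E)\tilde b$ gives $(I+E)(b-\tilde b)=f$.
Thus
\begin{equation}
a-\tilde a=R\sum_{t=0}^\infty(-E)^tf. \label{eq:neumann}
\end{equation}
The sum of the first $T$ terms has an encoding that makes $O(T^2)$ queries and has normalization
\begin{equation}
\alpha:=\frac2{\sqrt\lambda}\cdot2\cdot5\gamma=\frac{20\sqrt d}{\lambda m}.
\end{equation}
The remainder has norm at most $2^{-T}\alpha$, which is below $\epsilon/2$ for some $T=O(\log(2+\alpha/\epsilon))$.
By (\ref{eq:tomo}), estimating the truncated sum with error $\epsilon/2$ takes $\tilde O(1+d/(\lambda m\epsilon))=\tilde O(d\Lambda^{1/2})$ queries.

{\it Classical algorithm.}
Put $m:=\lceil6p^{-1/3}(\lambda\epsilon)^{-2/3}\rceil$ and $n:=pm$.
Since $p\epsilon^2\le1$ and $\lambda\le1$, we have $m^2\ge1/\lambda$.
Moreover,
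\begin{equation}
\zeta\le\sqrt\lambda\,\epsilon/14,\qquad d\zeta\le1/14. \label{eq:zeta}
\end{equation}
One run forms $\hat G$ as in (\ref{eq:Ghat}), takes its blocks $\hat W$ and $\hat z$, and returns $\hat a=\hat W^{-1}\hat z$, or $0$ if $\hat W$ is singular.
It makes $\tilde O(dpm)=\tilde O(d\Lambda^{2/3})$ queries.

To bound its error, define
\begin{equation}
F:=W^{-1/2}(\hat W-W)W^{-1/2},\quad \xi:=W^{-1/2}(\hat z-\hat Wa).
\end{equation}
By Lemma~\ref{lem:spec}, the vectors $(0,W^{-1/2}w)$ and $(1,-a)$ have $\nu$-values at most $2\|w\|^2$ and $3$, respectively.
Since $z=Wa$, Lemma~\ref{lem:var} gives, for fixed $w,w'\in\mathbb R^d$,
\begin{equation}
\begin{aligned}
\E(w'\cdot Fw)^2&\le\zeta^2\|w\|^2\|w'\|^2,\\
\E(w\cdot\xi)^2&\le\tfrac32\zeta^2\|w\|^2 .
\end{aligned}
\end{equation}
Fix $i$, and let $w$ be the $i$-th column of $W^{-1/2}$, so that $\|w\|\le\lambda^{-1/2}$.
Summing these bounds over basis vectors where necessary and applying Markov's inequality, we see that each of
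\begin{equation}
\begin{aligned}
\|F\|_F&\le5d\zeta,&\|Fw\|&\le5\sqrt d\,\zeta\|w\|,\\
\|\xi\|&\le7\sqrt d\,\zeta,&|w\cdot\xi|&\le7\zeta\|w\|
\end{aligned}
\end{equation}
fails with probability at most $1/25$.
Suppose that all four hold.
Then $\|F\|<1/2$ by (\ref{eq:zeta}), and $\hat a-a=W^{-1/2}(I+F)^{-1}\xi$.
As $F$ is symmetric,
\begin{align}
|\hat a_i-a_i|&=\left|w\cdot\xi-(Fw)\cdot(I+F)^{-1}\xi\right|\nonumber\\
&\le(7+70d\zeta)\,\zeta\|w\|\le\epsilon .
\end{align}
Each coordinate is thus correct with probability at least $21/25$.
The coordinatewise median of $O(\log(2d))$ independent runs solves the regression.
\end{proof}

\subsection{Time complexity}

The algorithms above compute the Gram matrix of the rounded data exactly.
This takes no query, but it takes time.
Two columns with $m$ levels each define $m^2$ cells, and visiting all of them costs order $\epsilon^{-1}$ for the quantum choice of $m$ and $\epsilon^{-4/3}$ for the classical one.
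We avoid this cost by keeping only the leading part of a long multiplication, in the manner of Smolyak's sparse grids~\cite{Smolyak}.

Here we count a query, a memory access and an arithmetic operation as one step each.
A polylogarithmic cost for them, as in \cite{KMTY}, does not change the bounds.

\begin{theorem}\label{thm:time}
After a classical setup on the raw data in time $O(d_0^2N\log N)$, the following holds for every trial that satisfies Assumptions~\ref{ass:oracle} to \ref{ass:order} and every $0<\epsilon\le1/d$.
The regression can be solved with error $\epsilon$ in quantum time
\begin{equation}
\tilde O\bigl(p\,d^{7/4}\kappa^{3/2}\epsilon^{-1/2}\bigr)
\end{equation}
and in classical time
\begin{equation}
\tilde O\bigl(p^{4/3}d^{5/3}\kappa^{2}\epsilon^{-2/3}\bigr).
\end{equation}
\end{theorem}

\begin{proof}
In the setup, we sort the raw variables.
For every pair of them, we store the $N$ pairs of ranks in a structure for planar range counting.
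Such a structure is built in time $O(N\log N)$ and counts the points in any axis-parallel rectangle in time $O(\log^2N)$~\cite{Bentley}.

In a trial, it suffices to find a symmetric estimate of $G$ with entrywise error at most
\begin{equation}
\eta:=\frac{\lambda^{3/2}\epsilon}{4d}=\Theta\!\left(\frac{\sqrt d\,\epsilon}{\kappa^3}\right). \label{eq:eta}
\end{equation}
Indeed, we then have $\|\hat W-W\|\le d\eta\le\lambda/2$.
The solution $\hat a$ of the estimated equations satisfies $\hat a-a=\hat W^{-1}[(\hat z-z)-(\hat W-W)a]$, so
\begin{equation}
\|\hat a-a\|\le\frac2\lambda\Bigl(\sqrt d\,\eta+\frac{d\eta}{\sqrt\lambda}\Bigr)\le\epsilon .
\end{equation}

Consider one entry $\av{xx'}$ of $G$, where $x$ and $x'$ are two possibly equal columns.
Let $\chi_\ell(x):=\lfloor2^\ell x\rfloor\bmod2$ be the $\ell$-th binary digit of $x\in[0,1]$, so that $x=\sum_{\ell\ge0}2^{-\ell}\chi_\ell(x)$.
For an integer $L\ge0$, define
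\begin{equation}
H(x,x'):=\sum_{\ell+\ell'\le L}2^{-\ell-\ell'}\chi_\ell(x)\chi_{\ell'}(x').
\end{equation}
We compute $\av H$ exactly and estimate $\av{xx'-H}$.

By Lemma~\ref{lem:stair} with $m=2^\ell$ and $s=0$, the digit $\chi_\ell(x)$ is the indicator of $O(p2^\ell)$ disjoint intervals of ranks, which we find in time $\tilde O(p2^\ell)$.
Hence $N\av{\chi_\ell(x)\chi_{\ell'}(x')}$ is a sum of $O(p^22^{\ell+\ell'})$ rectangle counts.
In total, $\av H$ takes $O(p^2(L+1)2^L)$ rectangle counts.

The remainder satisfies
\begin{equation}
0\le xx'-H\le\sum_{t>L}(t+1)2^{-t}=(L+3)2^{-L},
\end{equation}
and its value at one data point is computed from two queries.
We divide it by $(L+3)2^{-L}$ and apply QAE or classical sampling, with failure probability $1/(3(d+1)^2)$.
Up to logarithmic factors, one entry of $G$ therefore costs
\begin{equation}
p^22^L+2^{-L}\eta^{-1}\quad\text{or}\quad p^22^L+4^{-L}\eta^{-2},
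\end{equation}
respectively.
Take $L$ to be the largest integer with $2^L\le(p^2\eta)^{-1/2}$ in the quantum case, and with $2^L\le(p\eta)^{-2/3}$ in the classical case.
The costs become $\tilde O(p\eta^{-1/2})$ and $\tilde O(p^{4/3}\eta^{-2/3})$.
If this $L$ is negative, we estimate $\av{xx'}$ directly, and the costs $\tilde O(\eta^{-1})$ and $\tilde O(\eta^{-2})$ obey the same bounds.

There are $O(d^2)$ entries.
Solving the equations takes time $O(d^3)$, which is $O(d^2\eta^{-1/2})$ because $\eta\le d^{-2}$.
Substituting (\ref{eq:eta}) completes the proof.
\end{proof}

The setup costs as much as one naive regression on all raw variables, up to a logarithm.
This exceeds the time to load the table by a factor of $O(d_0\log N)$, and it is paid only once.
The range counting structures are accessed classically.
The quantum part is the circuit of \cite{KMTY} with the product $xx'$ replaced by the rescaled remainder, so it needs no additional QRAM.

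\section{\label{sec:lower}Lower bounds for quantum and classical methods}

\subsection{Construction of hard instances}

We hide one bit at each level of a column, in such a way that the order of the column does not depend on the bits.
We then pair this column with an almost parallel one, which amplifies the effect of the bits on the coefficients.

In this section, $K$ is a sufficiently large absolute constant, and we assume that
\begin{equation}
d\ge2,\quad N\ge Kd,\quad\kappa\ge K\sqrt d,\quad0<\epsilon\le\frac1{6pd}. \label{eq:range}
\end{equation}
Put $q:=\lfloor d/2\rfloor$, $q':=\lceil d/2\rceil$, $\beta_0:=\sqrt{6d}/\kappa$ and $\theta:=\beta_0^2\epsilon$, so that $p/\theta=\Lambda/6$.
We use two versions of the construction, with $g:=1$ in the quantum case and $g:=\sqrt m$ in the classical case.
Here $m$ is the largest power of $4$ such that
\begin{equation}
m\le\frac N8,\qquad\frac{m^2}g\le\frac p{3072\,\theta}. \label{eq:m}
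\end{equation}
For large $K$, we have $m\ge64$ and $\beta_0\le1/80$.
Moreover, $m=\Omega(\min\{N,\Lambda^{1/2}\})$ in the quantum case, and $m=\Omega(\min\{N,\Lambda^{2/3}\})$ in the classical case.

Let $\tau$ be the power of $2$ in $(16\theta m/g,\,32\theta m/g]$.
By (\ref{eq:range}) and (\ref{eq:m}),
\begin{equation}
\frac{12\tau m}p\le\frac18,\qquad\tau^2\le\frac{p\theta}3\le\frac{\beta_0^2}{18d}. \label{eq:tau}
\end{equation}
In particular, $6\tau\le\beta_0$, so we can choose
\begin{equation}
\beta\in[\beta_0,2\beta_0]\cap(2\tau+6\tau\mathbb Z). \label{eq:beta}
\end{equation}

The hidden input consists of strings $h_1,\dots,h_q\in\{0,1\}^m$, each of Hamming weight $|h_j|=m/2\pm g$.
Their bits are indexed by the {\it levels} $b=0,\dots,m-1$.
Define
\begin{align}
e_{j,b}&:=\begin{cases}h_{j,b}&\text{if }b<m/2,\\h_{j,b}-1&\text{if }b\ge m/2,\end{cases}\\
\mu_b&:=\tfrac{13}{16}+12\tau\,\bigl(b\bmod\lceil m/p\rceil\bigr).
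\end{align}
Then $\sum_be_{j,b}=|h_j|-m/2$.

Let $n$ be the largest power of $2$ with $2n\le N$.
Then $n>N/4$, and both $m$ and $d$ are at most $n/2$.
We index $2n$ rows by pairs $(t,Y)$, with $t\in\{0,1\}^{\log_2n}$ and $Y=\pm1$.
The level $b$ of such a row is the number formed by the first $\log_2m$ bits of $t$.
Among the $n/2$ characters $(-1)^{\omega\cdot t}$ for which the last bit of $\omega$ is $1$, choose $d$ distinct ones and name them $A_1,\dots,A_{q'}$ and $B_1,\dots,B_q$.
They are orthonormal, and they are orthogonal to every function of $b$.
On these rows, the $d$ explanatory variables and the objective variable are
\begin{equation}
\begin{aligned}
C_j&:=\mu_b+\beta(A_j+B_j)+\tau Ye_{j,b}&&(j\le q),\\
C'_j&:=\mu_b+\beta A_j&&(j\le q'),\\
y&:=(1+Y)/2 .
\end{aligned}\label{eq:instance}
\end{equation}
On the remaining $N-2n$ rows, all variables equal $1$.

\begin{lemma}\label{lem:instance}
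Under (\ref{eq:range}), the data (\ref{eq:instance}) satisfy Assumption~\ref{ass:data}.
They satisfy Assumption~\ref{ass:order} with a raw table and partitions that do not depend on $h_1,\dots,h_q$.
For every $j\le q$, the regression coefficient of $C_j$ has the sign of $|h_j|-m/2$, and its absolute value exceeds $\epsilon$.
\end{lemma}

The proof is in Appendix~\ref{app:instance}.

\subsection{Query complexity of the hard instances}

We need the following bounds for several instances of the majority problem.
They are standard consequences of known methods, and we prove them in Appendix~\ref{app:maj} for completeness.

\begin{lemma}\label{lem:maj}
Let $m\ge64$ be a power of $4$.
Suppose that an algorithm queries the bits of $q$ strings of length $m$, each of weight $m/2\pm g$, and determines all $q$ signs with probability at least $2/3$.
It must make $\Omega(qm)$ queries if it is quantum and $g=1$, or if it is classical and $g=\sqrt m$.
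\end{lemma}

\begin{theorem}\label{thm:lower}
There is an absolute constant $K$ such that the following holds under (\ref{eq:range}).
Any algorithm that solves the regression with error $\epsilon$ for all trials satisfying Assumptions~\ref{ass:oracle} to \ref{ass:order} makes, in the worst case,
\begin{equation}
\Omega\bigl(d\min\{N,\Lambda^{1/2}\}\bigr)
\end{equation}
queries if it is quantum, and
\begin{equation}
\Omega\bigl(d\min\{N,\Lambda^{2/3}\}\bigr)
\end{equation}
queries if it is classical.
This holds regardless of the time and memory spent on the raw data in advance.
\end{theorem}

\begin{proof}
Run the algorithm on the corresponding version of (\ref{eq:instance}).
By Lemma~\ref{lem:instance}, the raw table and the partitions are fixed.
Anything computed from them, including a quantum state, is therefore independent of the hidden strings.
Each entry of the data depends on at most one hidden bit, at a known position.
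Hence a query to the data is simulated by at most two queries to the strings.
By Lemma~\ref{lem:instance}, an estimate with error $\epsilon$ reveals the signs of all $|h_j|-m/2$.
Lemma~\ref{lem:maj} now gives the lower bound $\Omega(qm)$.
Since $q\ge d/3$, the claim follows from the size of $m$.
\end{proof}

Theorems~\ref{thm:query} and \ref{thm:lower} together prove (\ref{eq:main}).
They also show that the exponents of $\epsilon$ in Theorem~\ref{thm:time} are optimal for fixed $d$, $\kappa$, $p$ and $N\ge\Lambda^{2/3}$ in the range (\ref{eq:range}).

\subsection{The role of the assumption on preprocessing}

Two natural relaxations of Assumption~\ref{ass:order} bring back the cost $\epsilon^{-1}$.
In both examples, we take $d=1$, $x_k^{(1)}=1$ and $N\ge1/\epsilon$ with small $\epsilon$, so that $a=\av y$.

First, suppose that a transformation may depend monotonically on two raw variables $u$ and $u'$.
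Take the raw data $(u_k,u'_k)=(k,-k)$.
A function that equals $0$ for $u+u'<0$ and $1$ for $u+u'>0$ is nondecreasing in both variables, whatever values in $[0,1]$ it takes on the line $u+u'=0$.
Thus $y$ is arbitrary, and $\Omega(\epsilon^{-1})$ quantum queries are necessary~\cite{NW}.
For such transformations, the exponent in (\ref{eq:KMTY}) is optimal.

Second, suppose that the intervals of monotonicity are not disclosed.
Let $y$ be either zero or the indicator of one of $\lfloor1/(4\epsilon)\rfloor$ disjoint intervals of $\lceil3\epsilon N\rceil$ ranks.
Distinguishing these cases is an unstructured search, so a classical algorithm needs $\Omega(\epsilon^{-1})$ queries.

\subsection{Related previous works}

The idea of subtracting an approximation and applying Monte Carlo or QAE to the remainder is well established.
Novak proved that the optimal error of adaptive randomized integration of monotone functions with $n$ evaluations has order $n^{-3/2}$~\cite{Novak92}.
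He also determined the quantum complexity for H\"older classes, which is $\epsilon^{-1/2}$ for Lipschitz functions of one variable~\cite{Novak01}.
Our methods build on this idea, and the hidden bits in (\ref{eq:instance}) play the role of the small bumps used in lower bounds for integration.
Those results concern one integral with respect to Lebesgue measure.
Regression requires products under the joint distribution of the data, followed by an ill-conditioned inversion.

Quantum algorithms for regression that appeared after \cite{KMTY} include those based on leverage score sampling~\cite{AG,SYZ,LiuJi}, whose complexity is proportional to $\sqrt N$ and whose guarantee is on the loss.
Chen and de Wolf~\cite{CdW} proved upper and lower bounds for regression with norm constraints.
Apers, Cornelissen and Wang~\cite{ACW} approximate matrix products entrywise after a nearly linear classical preprocessing, in time proportional to $\epsilon^{-2}$ classically and $\epsilon^{-1}$ quantumly.
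Their preprocessing is applied to the matrices being multiplied, whereas our matrix is specified only after the setup.
These algorithms do not assume that the order of the columns is known.

Finally, the principle that a classical competitor should be granted a setup comparable to that of a QRAM is due to Tang~\cite{Tang}; see also \cite{JR}.
Chakrabarti et al.~\cite{CHKO} recently showed that the gap between quantum and such classical algorithms is quartic in the normalized Frobenius norm, for sampling from a least squares solution at fixed accuracy and condition number.
We apply the same principle to the accuracy of classical output, with ranks and range counts in place of norm sampling.

\section{\label{sec:summary}Summary}

We studied the scenario of \cite{KMTY} in which one data set is regressed repeatedly under different preprocessing.
For transformations of one variable that are monotone on known intervals, we determined the quantum and classical query complexities up to logarithmic factors in the range (\ref{eq:range}).
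For large $N$, the dependence on the error is $\epsilon^{-1/2}$ and $\epsilon^{-2/3}$, respectively, and both exponents are also attained in running time after a setup nearly linear in $N$.
In this setting, the $\epsilon^{-1}$ scaling of plain QAE can be improved even classically, and the optimal quantum speedup is a power of $4/3$.

Two questions remain open.
The running times in Theorem~\ref{thm:time} depend on $d$, $\kappa$ and $p$ more strongly than the optimal query complexities, and we do not know whether this is necessary.
Also, our lower bounds treat the transformations as oracles.
They do not exclude faster methods for narrower families, such as concave functions or functions given by short formulas.

\appendix

\section{Proofs of the lemmas}

\subsection{\label{app:spec}Proof of Lemma \ref{lem:spec}}

\begin{proof}
Since the entries lie in $[0,1]$, we have $\av{x^{(i)}}\ge w_{ii}>c$.
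Testing $W$ on the all-ones vector gives
\begin{equation}
\|W\|\ge\frac1d\Bigl\langle\Bigl(\sum_{i=1}^dx^{(i)}\Bigr)^2\Bigr\rangle\ge\frac1d\Bigl(\sum_{i=1}^d\av{x^{(i)}}\Bigr)^2>c^2d .
\end{equation}
The condition number of $W$ is at most $\kappa^2$, so $W\succeq\lambda I$.
This also gives $\lambda\le w_{11}\le1$.
Since $Xa$ is an orthogonal projection of $y$,
\begin{equation}
a^TWa+\av{(y-a\cdot x)^2}=\av{y^2}\le1,
\end{equation}
which implies the other two claims.
\end{proof}

\subsection{\label{app:stair}Proof of Lemma \ref{lem:stair}}

\begin{proof}
The $p$ intervals of Assumption~\ref{ass:order} are converted to intervals of ranks by binary search in the sorted raw variable.
On each of them, $\lfloor mx_k^{(i)}+s\rfloor$ is a monotone function of the rank with values in $\{0,\dots,m\}$.
It therefore has at most $m+1$ runs of equal values.
Given the first rank of a run, a binary search finds its last rank with $O(\log(2N))$ queries.
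\end{proof}

\subsection{\label{app:var}Proof of Lemma \ref{lem:var}}

\begin{proof}
Put $\delta_k:=\bar x_k-\tilde x_k$ and
\begin{align}
\psi_k&:=u^T(\bar x_k\bar x_k^T-\tilde x_k\tilde x_k^T)v\nonumber\\
&=(u\cdot\bar x_k)(v\cdot\delta_k)+(u\cdot\delta_k)(v\cdot\bar x_k)\nonumber\\
&\qquad-(u\cdot\delta_k)(v\cdot\delta_k).
\end{align}
For fixed shifts, $u^T(\hat G-G)v=n^{-1}\sum_t(\psi_{k_t}-\av\psi)$.
This has mean zero and second moment at most $\av{\psi^2}/n$.

We now average over the shifts.
For fixed $k$, the coordinates of $\delta_k$ are independent and uniform, with mean zero, variance $\sigma^2=1/(12m^2)$ and fourth moment $9\sigma^4/5$.
Hence $\E(u\cdot\delta_k)^2=\sigma^2\|u\|^2$ and $\E(u\cdot\delta_k)^4\le3\sigma^4\|u\|^4$, and likewise for $v$.
The square of a sum of three terms is at most three times the sum of their squares.
Together with the Cauchy--Schwarz inequality for the third term, this gives
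\begin{align}
\E\av{\psi^2}&\le3\sigma^2\bigl(u^TGu\,\|v\|^2+\|u\|^2\,v^TGv\bigr)\nonumber\\
&\qquad+9\sigma^4\|u\|^2\|v\|^2 .
\end{align}
We have $3\sigma^2=1/(4m^2)$, and $9\sigma^4\le\lambda/(4m^2)$ because $m^2\ge1/\lambda$.
The right-hand side is thus at most $\nu(u)\nu(v)/(4\lambda m^2)$.
Dividing by $n$ proves the lemma.
\end{proof}

\subsection{\label{app:instance}Proof of Lemma \ref{lem:instance}}

\begin{proof}
{\it Scale and condition number.}
By (\ref{eq:tau}), $13/16\le\mu_b\le15/16$.
Also, $2\beta+\tau\le5\beta_0\le1/16$.
All explanatory variables therefore lie in $[3/4,1]$, and $w_{ii}\ge9/16>c$.

Let a vector $v\in\mathbb R^d$ have coordinates $a_j$ for $C_j$ and $a'_j$ for $C'_j$.
In this proof, $a$ denotes $(a_1,\dots,a_q)$, and $e_b$ denotes $(e_{1,b},\dots,e_{q,b})$.
Put $s_j:=a_j+a'_j$ for $j\le q'$, where $a_{q'}:=0$ if $d$ is odd, and put $S:=\sum_js_j$.
The pair $(s,a)$ is an invertible linear function of $v$, and $\|v\|^2\le3(\|s\|^2+\|a\|^2)$.
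On the first $2n$ rows,
\begin{equation}
Xv=S\mu_b+\beta\sum_js_jA_j+\beta\sum_ja_jB_j+\tau Y\,a\cdot e_b . \label{eq:fit}
\end{equation}
The four terms are mutually orthogonal.
Since $2n>N/2$, we obtain
\begin{equation}
v^TWv\ge\tfrac12\beta^2(\|s\|^2+\|a\|^2)\ge\tfrac16\beta_0^2\|v\|^2 .
\end{equation}
Also, $\|W\|\le\operatorname{tr}W\le d$.
The condition number of $X$ is therefore at most $\sqrt{6d}/\beta_0=\kappa$.

{\it Order.}
The columns $C'_j$ and $y$ do not depend on the hidden strings, so we simply sort them.
For $C_j$, divide the levels into at most $p$ groups according to $\lfloor b/\lceil m/p\rceil\rfloor$.
Let $\sigma_b:=1$ for $b<m/2$ and $\sigma_b:=-1$ otherwise, so that $\sigma_be_{j,b}\in\{0,1\}$.
Order the first $2n$ rows by their group, then by the {\it base value} $\mu_b+\beta(A_j+B_j)$, and then by $\sigma_bY$.
Append the remaining rows to the last group.
This order does not depend on the hidden strings.

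We claim that $C_j$ is nondecreasing within each group.
By (\ref{eq:beta}), the base value minus $13/16$ is congruent to $-4\tau$, $0$ or $4\tau$ modulo $12\tau$, according as $A_j+B_j$ is $-2$, $0$ or $2$.
Distinct base values thus differ by at least $4\tau$, and the perturbation $\tau Ye_{j,b}$ cannot reverse their order.
Two rows of a group with equal base values have the same $A_j+B_j$, hence the same $\mu_b$, and hence the same level $b$.
Among such rows, the perturbation $\tau(\sigma_bY)(\sigma_be_{j,b})$ is nondecreasing in $\sigma_bY$.
The appended rows have the largest possible value, $1$.
This proves the claim.
Taking the position in each of these orders as a raw variable gives Assumption~\ref{ass:order} with $d_0=d+1$.

{\it Coefficients.}
Subtracting $y=1/2+Y/2$ from (\ref{eq:fit}) preserves the orthogonality of the four terms.
Hence
\begin{align}
\frac{\|Xv-y\|^2}{2n}&=\frac1m\sum_b\bigl(S\mu_b-\tfrac12\bigr)^2+\frac{N-2n}{2n}(S-1)^2\nonumber\\
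&\quad+\beta^2\|s\|^2+\beta^2\|a\|^2\nonumber\\
&\quad+\frac1m\sum_b\bigl(\tau\,a\cdot e_b-\tfrac12\bigr)^2 .
\end{align}
The first three terms depend only on $s$, and the last two only on $a$.
At the minimum, we therefore have
\begin{equation}
a=a^0-\frac{\tau^2}{\beta^2}\Gamma a,
\end{equation}
where
\begin{equation}
\Gamma:=\frac1m\sum_be_be_b^T,\qquad a_j^0:=\frac{\tau(|h_j|-m/2)}{2m\beta^2}.
\end{equation}
The entries of $\Gamma$ lie in $[-1,1]$, and $q\tau^2/\beta^2\le1/3$ by (\ref{eq:tau}).
Thus $\|a-a^0\|_\infty\le\|a\|_\infty/3$, which implies $\|a-a^0\|_\infty\le\|a^0\|_\infty/2$.
All coordinates of $a^0$ have the same absolute value $\tau g/(2m\beta^2)$.
Consequently, $a_j$ has the sign of $a_j^0$, and
\begin{equation}
|a_j|\ge\frac{\tau g}{4m\beta^2}\ge\frac{\tau g}{16m\beta_0^2}>\frac\theta{\beta_0^2}=\epsilon .
\end{equation}
\end{proof}

\subsection{\label{app:maj}Proof of Lemma \ref{lem:maj}}

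\begin{proof}
{\it Quantum case.}
We use the following form of Ambainis' theorem~\cite{Ambainis}.
Consider a nonempty relation between inputs on which a Boolean function takes opposite values.
Suppose that every input is related to at least $M$ others, of which at most $l$ differ from it at any given position.
Then computing the function takes $\Omega(M/l)$ quantum queries.

Take the product of the $q$ signs as the function.
Relate two inputs if one is obtained from the other by flipping two bits of one string, changing its weight between $m/2-1$ and $m/2+1$.
Then $M=q\binom{m/2+1}2$ and $l=m/2$, so $M/l\ge qm/4$.

{\it Classical case.}
Draw the signs independently and uniformly, and draw each string uniformly given its sign.
If the algorithm makes at most $T$ queries, some string receives at most $T/q$ queries in expectation.
Simulate the other strings internally, and stop the algorithm before it exceeds $t:=\lfloor12T/q\rfloor$ queries to this string.
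By Markov's inequality, the resulting algorithm finds the sign of this string with probability at least $2/3-1/12=7/12$.
Fix its randomness so that this remains true, and assume that it never repeats a query.
The distributions of its answers under the two signs then have total variation distance at least $1/6$.

If $t>m/4$, we are done, so suppose that $t\le m/4$.
After $t'<t$ answers, of which $k$ are ones, the next answer is a one with probability $(m/2\pm g-k)/(m-t')$.
Since $g=\sqrt m\le m/8$, both probabilities lie in $[1/8,7/8]$.
They differ by at most $8/(3\sqrt m)$.
The relative entropy of one answer is at most its $\chi^2$-divergence, which is at most
\begin{equation}
\frac{64}{9m}\cdot\frac{64}7\le\frac{66}m .
\end{equation}
The chain rule and Pinsker's inequality give $1/36\le33t/m$.
Hence $T=\Omega(qm)$.
\end{proof}

\end{document}
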